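# LIMITS OF MULTIPLE OBJECTIVE PROBABILISTIC BRANCH AND BOUND: WHEN FUNCTION VALUES CANNOT BEAT BLIND SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple objective probabilistic branch and bound (MOPBnB) aims to retain a solution that ranks in the best fraction $\delta$ of the feasible set by distance to the efficient frontier. We determine how well this can be done on noise-free convex problems with at least two objectives and two variables. Suppose a randomized procedure observes exact function values, stops after finitely many evaluations, and returns $r$ points. Its worst-case probability of success is at most $1-(1-\delta)^r$, which $r$ uniform points achieve with no evaluation at all. If balls of radius $\varepsilon\le1$ in $[0,1]^n$ are returned instead, the optimal probability has order $\min\{1,r(\delta+\varepsilon^{n-1})\}$ for fixed $n$. We also show that the published $1-\alpha$ guarantee for MOPBnB holds for two convex objectives but is false for three. Even for three linear objectives in three variables, restoring it would require a sample size exponential in $1/\delta$.

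## 1 INTRODUCTION

For a single objective, the best of $\lceil\ln\alpha/\ln(1-\delta)\rceil$ uniform samples lies in the best fraction $\delta$ of the feasible set with probability at least $1-\alpha$. Two facts are involved: some sample is good, and the function values reveal which one. This paper shows that the second fact has no worst-case counterpart for multiple objectives, even convex ones.

Huang and Zabinsky (2014) carried the quantile criterion over to multiple objectives by ranking solutions according to their distance from the efficient frontier. Their algorithm, MOPBnB, discards boxes that contain no non-dominated sample. Their Theorem 2 asserts that the remaining region meets the best fraction $\delta$ with probability at least $1-\alpha$. It underlies their corresponding bound for noisy problems and is restated as Theorem 1 of Huang and Zabinsky (2025).

Distance to the frontier has also been studied as a quality indicator. It can disagree with dominance (Zitzler et al. 2003), although it agrees for two objectives with a connected frontier (Schütze et al. 2012). Ishibuchi et al. (2015) gave a modified distance that always agrees. We show that the disagreement can affect almost every run of MOPBnB, on convex and even linear problems.

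Our main result concerns all algorithms, and it holds even where distance and dominance agree. In ordinal optimization, the "blind pick" is the baseline that informed selection rules are meant to improve (Lau and Ho 1997; Zhao, Ho, and Jia 2005). We prove that it is exactly minimax optimal for the distance quantile. No-free-lunch theorems (Wolpert and Macready 1997) average over unstructured functions, whereas our hard problems are smooth and strongly convex. Lower bounds for convex minimization from exact values (Zhang et al. 2026) and rates for multiple objective simulation optimization (Ondes and Hunter 2025) concern additive errors, which vanish as the budget grows. The obstruction here persists at every budget.

Section 2 sets out the problem and the algorithms. Section 3 contains the results, Section 4 evaluates the bounds numerically, and Section 5 concludes. Two longer proofs are in the appendices.

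## 2 The Distance Quantile and the Algorithms

We minimize a continuous $f=(f_1,\dots,f_m)$ over a box $S\subset\mathbb R^n$, without noise. The problem is *convex* if each $f_l$ is convex. Let $v$ be volume, normalized so that $v(S)=1$. Vector inequalities are coordinatewise, and $x$ dominates $\tilde x$ if $f(x)\le f(\tilde x)$ and $f(x)\ne f(\tilde x)$. The efficient frontier $E$ is the image of the Pareto optimal set. Define

$$D^0(x)=\inf_{e\in E}\|f(x)-e\|,\qquad D^1(x)=\inf_{e\in E,\ e\le f(x)}\|f(x)-e\|. \tag{1}$$

Huang and Zabinsky (2014) use $D^1$, and Huang and Zabinsky (2025) use $D^0$. Throughout, $D$ may be either. Since $D^0\le D^1$, we prove lower bounds for $D^0$ and upper bounds for $D^1$.

The target set is $L=\{D\le y\}$, where $y$ is the least number with $v(D\le y)\ge\delta$, and $0<\delta<1$. Thus $v(L)\ge\delta$, and

$$D\le c\text{ on a set of volume at least }\delta\quad\Longrightarrow\quad L\subseteq\{D\le c\}. \tag{2}$$

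**MOPBnB.** Cut $S$ into $B\ge2$ equal boxes along its longest side. Iteration $k=1,2,\dots$ has three steps.

1. Add uniform samples to each current box until it holds $N_k$ points.
2. Discard each box that contains no non-dominated sample. Let $\Sigma_k$ be the union of the others.
3. Cut each remaining box into $B$ equal boxes along its longest side.

Non-dominated samples are never discarded. Hence every sample drawn up to iteration $k$ is equal to, or dominated by, a non-dominated sample in $\Sigma_k$. The published sample sizes and guarantee are

$$N_k=\left\lceil\frac{\ln(\alpha/B^k)}{\ln(1-\delta)}\right\rceil, \tag{3}$$

$$P(\Sigma_k\cap L\ne\emptyset)\ge1-\alpha. \tag{4}$$

**General procedures.** A *finite procedure* on $S=[0,1]^n$ chooses points adaptively, observes their exact objective vectors, and stops with probability one on every convex problem. Its decisions are Borel functions of a random seed $\omega$ and the values observed. No bound is placed on its number of evaluations. It returns $r$ points, which it need not have evaluated.

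The procedure *succeeds at tolerance* $\varepsilon\ge0$ if the closed ball of radius $\varepsilon$ around some returned point meets $L$. This also covers the return of $r$ boxes of diameter at most $\varepsilon$. For given $m$ and $n$, let

$$\Pi(r,\delta,\varepsilon)=\sup_{\text{finite procedures}}\ \inf_{f\text{ convex}}P(\text{success at tolerance }\varepsilon).$$

For $m=1$, returning the best of many uniform samples shows that $\Pi(1,\delta,0)=1$.

## 3 Performance Analysis

Theorem 1 gives conditions under which (4) is valid, and Theorems 2 and 3 show how it fails otherwise. Lemmas 4 and 5 then construct problems that are hard for every finite procedure. They lead to the main results, Theorem 6 and Corollary 7. Theorem 8 treats derivative information and problems in one variable.

Call $D$ *monotone* if $f(\tilde x)\le f(x)$ implies $D(\tilde x)\le D(x)$. The published proof of (4) uses this property implicitly, in the step where a point that dominates a member of $L$ is taken to belong to $L$. Theorem 1 combines that proof with the standard bound for stratified sampling (Zhigljavsky and Žilinskas 2008) and the two-objective observation of Schütze et al. (2012).

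**Theorem 1** If $D$ is monotone, then MOPBnB with sample sizes (3) satisfies $P(\Sigma_k\cap L=\emptyset)\le(\alpha/B)^B$ for all $k$. For a convex problem with $m=2$, $D$ is monotone.

*Proof.* Under monotonicity it suffices that one sample of the first iteration lies in $L$. Let $p_i$ be the fraction of the $i$th box occupied by $L$. The $p_i$ have mean at least $\delta$, so the arithmetic–geometric mean inequality gives
$$\prod_{i=1}^B(1-p_i)^{N_1}\le(1-\delta)^{BN_1}\le(\alpha/B)^B.$$

Now consider a convex problem with $m=2$. Its frontier is connected (Naccache 1978). Let $\tilde y=f(\tilde x)\le f(x)$ and $e\in E$. It is enough to find $\tilde e\in E$ with $\tilde e\le\tilde y$ and $\|\tilde y-\tilde e\|\le\|f(x)-e\|$, since then $D^1(\tilde x)\le D^0(x)$.

If $e\le\tilde y$, take $\tilde e=e$. Otherwise, say $e_2>\tilde y_2$. Some frontier point is $\le\tilde y$, so connectedness gives $\tilde e\in E$ with $\tilde e_2=\tilde y_2$. Efficiency of $e$ and $\tilde e$ forces $e_1<\tilde e_1\le\tilde y_1$. Hence $\|\tilde y-\tilde e\|\le f_1(x)-e_1$. □

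With three convex objectives, no sample size gives any positive worst-case guarantee when $\delta<1-1/B$.

**Theorem 2** Let $\delta<1-1/B$, $N_1\ge1$ and $\eta>0$. There is a problem with three convex piecewise linear objectives on $[0,2]\times[0,1]$ for which MOPBnB has $P(\Sigma_k\cap L\ne\emptyset)\le\eta$ for every $k\ge1$.

*Proof.* Write $z=x_1/2$ and $t=x_2$. Take $0<\gamma<1/3$ so small that $c=1/B+\gamma$ satisfies $(1-c)(1-\gamma)\ge\delta$. Put $a=(z-c)_+$ and $w=(1-t/\gamma)_+$, and let

$$f=\big(a+w,\ \ a+w+\gamma(c-z)_+,\ \ \gamma^3(a+\gamma t)\big). \tag{5}$$

Moving $z$ to $c$, or lowering $t$ to $\gamma$, produces a dominating point. On the segment $z=c$, $0\le t\le\gamma$, the objective $f_1$ strictly decreases and $f_3$ strictly increases. Therefore
$$E=\{(s,s,\gamma^5(1-s)):0\le s\le1\}.$$

On the set $\{z\ge c,\ t\ge\gamma\}$, of volume at least $\delta$, the frontier point with $s=a$ is $\le f(x)$ and gives $D\le2\gamma^3$. On the first box $\{z\le1/B\}$ we have $f_2-f_1\ge\gamma^2$, so $D\ge\gamma^2/\sqrt2>2\gamma^3$. By (2), the first box is disjoint from $L$.

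A point of the first box with $t\ge\gamma$ has $f\le(0,\gamma,\gamma^4)$. It dominates every point with $z\ge c+\gamma$, since there $f\ge(\gamma,\gamma,\gamma^4)$. The first box lacks such a sample with probability at most $\gamma$. The other boxes contain a sample with $z<c+\gamma$ with probability at most $2BN_1\gamma$. Outside these two events, only the first box survives iteration 1. Thus

$$P(\Sigma_k\cap L\ne\emptyset)\le(2BN_1+1)\gamma, \tag{6}$$

which is at most $\eta$ for small $\gamma$. □

Example (5) places a kink close to a cut. The next example is linear.

**Theorem 3** Let $\delta\le1/(3B)$, and define $K\ge1$ by $B^{-K-1}<3\delta\le B^{-K}$. Suppose $N_1,\dots,N_K\le N$. There is a problem with three linear objectives on $[0,B^K]\times[0,1]^2$ for which MOPBnB satisfies

$$P(\Sigma_k\cap L\ne\emptyset)\le6B\delta\log_2(N/\delta)\qquad\text{for all }k\ge K. \tag{7}$$

Consequently, (4) can hold for all such problems only if $N\ge\delta\,2^{(1-\alpha)/(6B\delta)}$. With sample sizes (3) and fixed $\alpha$ and $B$, the bound (7) is $O(\delta\ln(1/\delta))$.

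*Proof.* Write $z=x_1/B^K$, $u=x_2$ and $w=x_3$. Put $Q=B^KN$ and $\tau=\delta/(5Q^2)\le\delta/20$. Let

$$f=\big(u+w,\ \ u+w+\tau z,\ \ \tau^2(u-\tau w)\big). \tag{8}$$

The Pareto optimal set is $\{z=u=0\}$, so $E=\{(s,s,-\tau^3s):0\le s\le1\}$ and $D\ge\tau z/\sqrt2$ everywhere. If $u+w\le1$, the frontier point $e$ with $s=u+w$ satisfies
$$f(x)-e=(0,\ \tau z,\ \tau^2(1+\tau)u)\ge0.$$
Hence $D\le2\tau(\delta+\tau)$ on $\{u+w\le1,\ z\le2\delta\}$, a set of volume $\delta$. By (2), every point of $L$ has $z\le2\sqrt2(\delta+\tau)<3\delta\le B^{-K}$.

The boxes of iterations $1,\dots,K$ arise from cuts in $z$ alone. Thus $L$ meets only the first of the $B^K$ possible boxes of iteration $K$. At most $Q$ samples are drawn in these iterations. Their $(u,w)$ coordinates can be read in order from an i.i.d. uniform list of length $Q$.

Run MOPBnB with the same random numbers on the auxiliary problem $g=(u+w,u)$. Suppose all pairs in the list differ by more than $\tau$ both in $u$ and in $u+w$. Then $f_1$ and $f_2$ order the samples as $g_1$ does, and $f_3$ orders them as $g_2$ does, so the two runs coincide through iteration $K$. This condition fails with probability at most $4\tau\binom Q2\le\delta$.

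In the auxiliary run, each non-dominated sample is coordinatewise minimal in $(u,w)$. Let $M_t$ count the coordinatewise minima among the first $t$ entries of the list. After sorting by $u$, this is the number of records of a random permutation. It is therefore a sum of independent Bernoulli variables with means $1,1/2,\dots,1/t$ (Rényi 1962), and $\mathbb E\,2^{M_t}=t+1$. By Jensen's inequality, the expected number of boxes retained at iteration $K$ is at most
$$\mathbb E\max_{t\le Q}M_t\le\log_2\sum_{t\le Q}(t+1)\le1+2\log_2Q.$$

Adding constants modulo $B$ to the first $K$ base-$B$ digits of $z$ preserves $g$, volume, and the hierarchy of boxes. So each of the $B^K$ boxes is equally likely to be retained in the auxiliary run. It follows that
$$P(\Sigma_K\cap L\ne\emptyset)\le B^{-K}(1+2\log_2Q)+\delta\le3B\delta\Big(1+2\log_2\frac N{3\delta}\Big)+\delta\le6B\delta\log_2\frac N\delta.$$
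Finally, $\Sigma_k\subseteq\Sigma_K$ for $k\ge K$. □

We now turn to arbitrary procedures. The construction starts from a random problem whose objectives depend on a single unknown linear form, so that a large part of $S$ is Pareto optimal. A small perturbation then decides which points belong to $L$. The randomness of the unperturbed problem conceals the perturbation, even from exact observations.

Let $m,n\ge2$, write $x=(x_1,x')\in[0,1]\times[0,1]^{n-1}$, and fix $0<\kappa\le1/12$. Draw the following independently:

- $\theta$ uniform on $[0,\kappa/n]^{n-1}$, and $\zeta$ uniform on $[0,1]^{n-1}$;
- an index $G$ from a finite set, where each index has an associated $C^\infty$ function $a_G:[0,2]\to[1,\infty)$;
- coefficients $\xi_{l,i}$, for $l=1,2$ and $i\ge0$, each with density $(1-|t|)_+$.

With $\beta_i=\kappa/(10\,i!)$, $c_1=2\kappa$ and $c_2=1-2\kappa$, set
$$s(x)=x_1+\theta\cdot x',\qquad \phi_l(s)=(s-c_l)^2+\sum_{i\ge0}\beta_i\xi_{l,i}s^i,\qquad \rho(x)=a_G(s(x))\,\|x'-\zeta\|^2.$$
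For $\tau\ge0$, define

$$f_l(x)=\phi_l(s(x))+\tau\rho(x)\quad(l=1,2),\qquad f_l=f_2/m\quad(l>2). \tag{9}$$

The function $s$ is 2-Lipschitz, and $0\le\theta\cdot x'\le\kappa$. Writing $|\cdot|$ for Lebesgue measure, we therefore have

$$v\big(s(x)\in I,\ x'\in X\big)=|I|\,|X|\qquad\text{for }I\subseteq[3\kappa,1-3\kappa],\ X\subseteq[0,1]^{n-1}. \tag{10}$$

**Lemma 4** Problem (9) is convex for $\tau=0$. For all sufficiently small $\tau>0$ and every realization, its objectives are $C^\infty$ and strongly convex. Moreover, $D\ge\tau\rho$ on $S$, and $D(x)\le2\tau\rho(x)$ whenever $s(x)\in[3\kappa,1-3\kappa]$.

*Proof.* On $[0,2]$, each random series and all its derivatives are bounded by $\kappa e^2/10<\kappa$. Hence $\phi_l''\ge1$. The minimizers of $\phi_1$ and $\phi_2$ are points $s_-\in[\kappa,3\kappa]$ and $s_+\in[1-3\kappa,1-\kappa]$.

Let $A$ bound all $|a_G'|$ and $|a_G''|$. In the linear coordinates $(s,x')$, the second derivative of $f_1$ or $f_2$ in direction $(p,q)$ is at least
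$$p^2+\tau\big(-nAp^2-4\sqrt nA|p|\,\|q\|+2\|q\|^2\big)\ge\big(1-\tau n(A+4A^2)\big)p^2+\tau\|q\|^2.$$
This proves the convexity claims.

Dominance depends only on $(f_1,f_2)$. Write $\phi=(\phi_1,\phi_2)$. Each $\phi(\sigma)$ with $\sigma\in[s_-,s_+]$ is attained at $(\sigma-\theta\cdot\zeta,\zeta)\in S$, and these vectors are pairwise incomparable. Every $\phi(s)$ with $s\in[0,2]$ is $\ge$ one of them. So they form the frontier in the first two coordinates.

Given $e\in E$, the vector $\phi(s(x))$ cannot be strictly smaller than $(e_1,e_2)$ in both coordinates. Thus $f_l(x)-e_l\ge\tau\rho(x)$ for some $l\le2$, which gives the lower bound. For the upper bound take $\sigma=s(x)$. Then $f(x)-e=\tau\rho(x)(1,1,1/m,\dots,1/m)$, a nonnegative vector of norm at most $2\tau\rho(x)$. □

Run a finite procedure on the random problem (9). Let $\hat x$ be its list of outputs and $P_\tau$ the joint law of all these variables.

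**Lemma 5** Under $P_0$, $(\theta,\hat x)$ is independent of $(\zeta,G)$. For every Borel event $\mathcal A$ determined by $(\theta,\zeta,G,\hat x)$, we have $P_\tau(\mathcal A)\to P_0(\mathcal A)$ as $\tau\downarrow0$.

*Proof.* See Appendix A. □

**Theorem 6** Let $m,n\ge2$, $r\ge1$ and $0<\delta<1$.

(a) Blind sampling is minimax optimal:
$$\Pi(r,\delta,0)=\lim_{\varepsilon\downarrow0}\Pi(r,\delta,\varepsilon)=1-(1-\delta)^r.$$

(b) There is a constant $C_n$, depending only on $n$, such that for $0<\varepsilon\le1$,
$$C_n^{-1}\min\{1,r(\delta+\varepsilon^{n-1})\}\le\Pi(r,\delta,\varepsilon)\le C_n\min\{1,r(\delta+\varepsilon^{n-1})\}.$$

Both upper bounds remain true if the infimum in $\Pi$ is restricted to $C^\infty$ strongly convex objectives.

*Proof of (a).* Returning $r$ independent uniform points gives the lower bound. For the upper bound, fix $\eta>0$ and choose in turn:

- $p\in(\delta,1)$ with $(1-p)^r\ge(1-\delta)^r-\eta/4$;
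- $J$ such that a Binomial$(J,p)$ variable is at least $J(p+\delta)/2$ with probability at least $1-\eta/4$;
- $\kappa\le1/12$ with $(1-6J\kappa)(p+\delta)/2\ge\delta$ and $4r\kappa\le\eta/4$.

Mark each of the $J$ intervals $[(j-1)/J+3\kappa,\ j/J-3\kappa]$ independently with probability $p$. Let $G$ be the union of the marked intervals, so that $P(|G|<\delta)\le\eta/4$. A real number is within $2\kappa$ of at most one interval. Hence, for any fixed $t_1,\dots,t_r$,

$$P\big(\operatorname{dist}(t_i,G)\le2\kappa\text{ for some }i\big)\le1-(1-p)^r. \tag{11}$$

Choose a smooth $a_G\ge1$ that equals $1$ on $G$ and equals $4n/\kappa^2$ at distance at least $\kappa$ from $G$.

Suppose $|G|\ge\delta$. By (10) and Lemma 4, $D\le2n\tau$ on the set $\{s\in G\}$, which has volume at least $\delta$. By (2) and Lemma 4 again, $L\subseteq\{\rho\le2n\}$. Each $x\in L$ therefore has $\operatorname{dist}(s(x),G)<\kappa$ or $\|x'-\zeta\|<\kappa$.

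Consequently, success at tolerance $\varepsilon\le\kappa/2$ implies the following event $\mathcal A$: either $|G|<\delta$, or some output $x$ satisfies $\operatorname{dist}(s(x),G)\le2\kappa$ or $\|x'-\zeta\|\le2\kappa$. The independence in Lemma 5 and inequality (11) give
$$P_0(\mathcal A)\le\eta/4+1-(1-p)^r+4r\kappa\le1-(1-\delta)^r+3\eta/4.$$
By Lemma 5, $P_\tau(\mathcal A)<1-(1-\delta)^r+\eta$ for small $\tau>0$. This probability is an average over problems, so some realization of (9) obeys the same bound, as in Yao (1977). Since $\kappa$ depends only on $(r,\delta,\eta)$, part (a) follows.

*Proof of the upper bound in (b).* We may assume $\delta\le1/2$. Take $\kappa=1/12$, $a_G\equiv1$ and $t=(2\delta)^{1/(n-1)}$. By (10), the set $\{s\in[1/4,3/4],\ \|x'-\zeta\|_\infty\le t\}$ has volume at least $\delta$. On it $D\le2n\tau t^2$, so $L\subseteq\{\|x'-\zeta\|\le\sqrt{2n}\,t\}$.

Success therefore requires an output with $\|x'-\zeta\|\le\sqrt{2n}\,t+\varepsilon$. Under $P_0$, this has probability at most
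$$r\big(2\sqrt{2n}\,t+2\varepsilon\big)^{n-1}=O_n\big(r(\delta+\varepsilon^{n-1})\big).$$
Apply Lemma 5 as before.

*Proof of the lower bound in (b).* Blind sampling achieves at least $(1-1/e)\min\{1,r\delta\}$. It now suffices to construct a finite procedure that lists $O_n(\varepsilon^{1-n})$ points, one of them within $\varepsilon$ of a Pareto optimal point. Choosing $r$ of these at random then succeeds with probability $\Omega_n(\min\{1,r\varepsilon^{n-1}\})$.

Let $F=\sum_lf_l$. Its set $X^*$ of minimizers is compact and convex, and consists of Pareto optimal points. Divide $S$ into $q^n$ equal *cells*, where $q=\lceil\sqrt n/\varepsilon\rceil$. The boundary $\partial X^*$ in $\mathbb R^n$ is the image of the boundary of $[-1,2]^n$ under the 1-Lipschitz projection onto $X^*$. So its $1/q$-neighborhood meets at most $C_n'q^{n-1}$ cells, for a constant $C_n'$ independent of $F$.

At stage $j$, divide $S$ into $2^{jn}$ equal cubes and evaluate their vertices and centers. Let $U$ be the least value of $F$ seen so far. Call a cube with center $c$ *live* if
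$$2F(c)-\max_{\text{vertices}}F<U.$$
Stop when the live cubes meet at most $C_n'q^{n-1}$ cells. List the centers of those cells and a point of value $U$.

The left side above is a lower bound for $F$ on the cube, because $F(x)\ge2F(c)-F(2c-x)$. Thus either $U=\min F$, or every minimizer lies in a live cube. In both cases the list has the required property.

It remains to check termination. A cube contained in $X^*$ is not live, since then both sides of the test equal $\min F$. By uniform continuity, $F\le\min F+o(1)$ on all live cubes as $j\to\infty$, so these cubes approach $X^*$. Each contains a point outside $X^*$, and their diameters tend to zero. Eventually they all lie within $1/q$ of $\partial X^*$, and the procedure stops. □

Huang and Zabinsky (2014) also measure progress by the *concentration* $v(\Sigma\cap L)/v(\Sigma)$ of a retained region $\Sigma$. Before any pruning, this is already at least $\delta$.

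**Corollary 7** Let $m,n\ge2$ and $0<\alpha<1$.

(a) The least $r$ for which some finite procedure succeeds with probability at least $1-\alpha$ on all convex problems is exactly $\lceil\ln\alpha/\ln(1-\delta)\rceil$. This holds at tolerance zero and at every tolerance below some $\varepsilon_0(\alpha,\delta)>0$.

(b) Suppose a finite procedure instead returns a finite union of boxes with positive volume. For every $\eta>0$, its expected concentration is at most $\delta+\eta$ on some $C^\infty$ strongly convex problem.

*Proof.* Blind sampling attains the number in (a). Every smaller $r$ has $1-(1-\delta)^r<1-\alpha$, so Theorem 6(a) excludes it. For (b), return one uniform point of the region. Its probability of lying in $L$ is the expected concentration, and Theorem 6(a) applies with $r=1$. □

There is no conflict with Theorem 1, because MOPBnB does not limit the number of boxes it retains.

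Lemma 5 concerns function values only. With three objectives and a fixed budget, derivatives do not help either. An oracle is *local* if it gives the same answer at $x$ for any two problems that agree near $x$ (Nemirovski and Yudin 1983).

**Theorem 8** Consider success at tolerance zero on $[0,1]^n$.

(a) Let $m\ge3$, $n\ge1$ and $\eta>0$. Suppose a randomized procedure makes at most $T$ calls to a local oracle and returns $r$ points. On some convex problem it succeeds with probability at most $1-(1-\delta)^r+\eta$.

(b) If $m=2$ and $n=1$, a deterministic procedure with $O(1/\delta)$ function evaluations and $r=2$ succeeds on every convex problem.

*Proof.* See Appendix B. □

## 4 Numerical Examples

The following figures are computed from the bounds above. No simulation is involved.

Huang and Zabinsky (2014) use $\delta=0.1$, $\alpha=0.05$ and $B=2$, which give $N_1=36$. Inequality (4) asserts a success probability of at least $0.95$. For two convex objectives, Theorem 1 raises this to $0.999375$. For the three convex objectives (5) with $\gamma=10^{-4}$, the success probability is at most $0.0145$ by (6).

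For the same $\delta$ and $\alpha$, Corollary 7 shows that a finite procedure with $m,n\ge2$ must be allowed to return 29 points. With 28 points, its worst-case success probability is below $0.948$, however many evaluations it makes.

For the linear problem (8), take $\delta=0.001$, $\alpha=0.05$ and $B=2$. Then $K=8$ and $N_8=8537$. From iteration 8 onward, (7) bounds the success probability by $0.28$. A schedule that guarantees $0.95$ on all linear problems on this box needs more than $10^{20}$ samples per box in one of its first eight iterations.

## 5 Conclusion

For convex problems with at least two objectives and two variables, $\lceil\ln\alpha/\ln(1-\delta)\rceil$ is the number of points that must be *returned* to guarantee the distance quantile. No finite amount of function evaluation reduces it. Pruning by dominance preserves the guarantee for two convex objectives, but with three it can lose the whole target set with probability close to one.

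These are worst-case statements about a rank criterion. Examples (5) and (8) use objectives on very different scales, which (4) permits. In (9), the perturbation and the modulus of strong convexity are small and depend on the procedure. The results do not preclude small absolute errors, and they do not address the asymptotic theorems of Huang and Zabinsky (2025), whose algorithm revisits discarded boxes.

The guarantee for MOPBnB can be repaired by using the distance $\inf_{e\in E}\|(f(x)-e)_+\|$ of Ishibuchi et al. (2015). It is monotone, so the bound of Theorem 1 then holds for every $m$. The proof of Lemma 4 applies to this distance unchanged, so Theorem 6 still limits the repaired criterion. We leave open whether gradients can beat blind sampling for exactly two convex objectives in two or more variables.

## A Proof of Lemma 5

*Proof.* At $\tau=0$ the objectives do not involve $(\zeta,G)$, which gives the independence.

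Fix $T$. Answer repeated queries from memory, and keep only the first $T$ distinct queries. If there are fewer, pad with new points from a fixed list. This gives pairwise distinct points $x^1,\dots,x^T$, where $x^t$ is a Borel function of $\omega$ and the earlier responses. Let $Y^t=(f_1,f_2)(x^t)$, $Y=(Y^1,\dots,Y^T)$ and $s_t=s(x^t)$.

Let $W$ consist of $\omega,\theta,\zeta,G$ and all $\xi_{l,i}$ with $i\ge T$, and let $\mu$ be its law. Write $\xi_i=(\xi_{1,i},\xi_{2,i})$. The vector $\xi=(\xi_0,\dots,\xi_{T-1})$ is independent of $W$ and has a continuous density $\pi$ on $\mathbb R^{2T}$. Densities below are taken with respect to the product $\nu$ of $\mu$ and Lebesgue measure.

We exchange coefficients for observations, one pair at a time. Put
$$Z_t=(Y^1,\dots,Y^t,\xi_t,\dots,\xi_{T-1}),$$
so that $Z_0=\xi$ and $Z_T=Y$. Suppose $(W,Z_{t-1})$ has a density, as it does for $t=1$.

The distinct points $x^1,\dots,x^t$ are determined by $\omega$ and $Y^1,\dots,Y^{t-1}$. With these arguments fixed, only a null set of $\theta$ makes two of $s_1,\dots,s_t$ equal. By Fubini's theorem, $s_1,\dots,s_t$ are distinct $\nu$-almost everywhere, and hence almost surely. When they are distinct, polynomial interpolation recovers $\xi_0,\dots,\xi_{t-2}$ from $(W,Z_{t-1})$.

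Now change $\xi_{l,t-1}$ by $h$, keeping $W$ and the other entries of $Z_{t-1}$ fixed. Then $\phi_l$ changes by a polynomial of degree $t-1$ that has leading coefficient $h\beta_{t-1}$ and vanishes at $s_1,\dots,s_{t-1}$. Hence
$$Y^t=\lambda_t\xi_{t-1}+b_t,\qquad\lambda_t=\beta_{t-1}\prod_{i<t}(s_t-s_i)\ne0,$$
where $\lambda_t$ and $b_t$ do not involve $\xi_{t-1}$. This is an invertible affine substitution in two coordinates, with all others fixed. So $(W,Z_t)$ has a density, obtained by substituting and dividing by $\lambda_t^2$.

After $T$ steps, $(W,Y)$ has density

$$p_\tau(W,y)=\frac{\pi\big(V^{-1}(y-b-\tau d)\big)}{\prod_{t=1}^T\lambda_t^2}. \tag{12}$$

Here $y=V\xi+b+\tau d$ is (9) written at the query points determined by $(\omega,y)$. The matrix $V$ has two diagonal blocks $(\beta_is_t^i)_{t,i}$, and $d$ lists each $\rho(x^t)$ twice. As functions of $(W,y)$, none of $V,b,d,\lambda_t$ depends on $\tau$. Continuity of $\pi$ therefore gives $p_\tau\to p_0$ almost everywhere.

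Let $\mathcal A_T$ be the event that $\mathcal A$ occurs and the procedure stops after at most $T$ distinct queries. It is described by a set of pairs $(W,Y)$ that does not depend on $\tau$. Fatou's lemma gives
$$\liminf_{\tau\downarrow0}P_\tau(\mathcal A)\ge\liminf_{\tau\downarrow0}P_\tau(\mathcal A_T)\ge P_0(\mathcal A_T).$$
By Lemma 4 the procedure stops almost surely for all small $\tau\ge0$. Letting $T\to\infty$ gives $\liminf P_\tau(\mathcal A)\ge P_0(\mathcal A)$. The same inequality for the complement of $\mathcal A$ completes the proof. □

## B Proof of Theorem 8

*Proof of (a).* It suffices to treat $m=3$ and $n=1$. Further objectives can be zero, and further variables can be ignored by $f$. Take $p,\kappa,G$ and $a_G$ from the proof of Theorem 6(a).

Let $h=\kappa/M$ for a large integer $M$. Draw $j$ uniformly from $\{0,\dots,M-1\}$, independently of $G$, and put $H_j=[jh,(j+1)h]$. We hide the Pareto optimal set in $H_j$.

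Let $\Phi(x)=3\exp(2(\kappa-x)/h)$. Let $w$ equal $\Phi$ on $[0,jh]$ and follow its tangent at $jh$ afterwards. Then $w$ is convex, has slope below $-1$, is at least $3$ on $[0,jh]$, and vanishes at $jh+h/2$. So there are points $jh<x_-<x_+<jh+h/2$ with $w(x_-)=2$ and $w(x_+)=x_+$.

Choose a smooth $\psi\ge0$ on $\mathbb R$, supported in $[x_+,2]$ and equal to $a_G$ on $[(j+1)h,1]$. Put $g(s)=\exp(s)-\tau\psi(s)$. There are finitely many pairs $(j,G)$. Hence a single $\tau\in(0,1/2)$ makes every such $g$ convex and increasing on $\mathbb R$, and 8-Lipschitz on $[0,2]$. Define the convex objectives
$$f_1=\max\{x,w\},\qquad f_2=\max\{\exp(x),g(w)\},\qquad f_3=\tau\big(x+(w-2)_+\big).$$

For $x\le x_+$ we have $(f_1,f_2)=(w,g(w))$. For $x\ge x_+$ we have $f=(x,\exp(x),\tau x)$. All three objectives decrease on $[0,x_-]$ and increase on $[x_+,1]$. Between these intervals $f_1$ strictly decreases and $f_3$ strictly increases. Thus
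$$E=\{(s,g(s),\tau w^{-1}(s)):x_+\le s\le2\}.$$

To the left of $H_j$ we have $f_1\ge3$, so $D\ge1$. To the right of $H_j$,
$$\tau a_G(x)/9\le D(x)\le\tau(a_G(x)+1).$$
The upper bound uses the frontier point with $s=x$, which is $\le f(x)$. The lower bound holds because, for all $s\in[0,2]$,
$$\tau a_G(x)=\exp(x)-g(x)\le|\exp(x)-g(s)|+8|x-s|.$$
If $|G|\ge\delta$, then (2) and $4n/\kappa^2>18$ give
$$L\subseteq\{D\le2\tau\}\subseteq H_j\cup\{x:\operatorname{dist}(x,G)<\kappa\}.$$

To the left of $H_j$, $f=(\Phi,\exp(\Phi),\tau(x+\Phi-2))$. To the right, $f=(x,\exp(x),\tau x)$. Neither formula involves $(j,G)$.

Fix the seed, and consider all runs in which each query is answered by one of these two formulas. They form a binary tree containing at most $(r+1)2^T$ query and output points. For all but $2(r+1)2^T$ values of $j$, none of these points lies in $H_j$. For such $j$, the actual run follows a branch that does not depend on $G$.

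By (11), the average success probability is at most
$$\eta/4+2(r+1)2^T/M+1-(1-p)^r.$$
For large $M$ this is below $1-(1-\delta)^r+\eta$, so some pair $(j,G)$ gives the required problem.

*Proof of (b).* Evaluate $f$ on a uniform grid of spacing $h<\delta/3$. Let $p$ and $q$ be grid points that minimize $(f_1,f_2)$ and $(f_2,f_1)$ lexicographically, taking $q=p$ if their objective vectors agree. After a reflection, we may assume $p\le q$.

Suppose $q\ge p+2h$, and put $x=p+h$. Convexity gives $f_2(x)<f_2(p)$ and $f_1(x)<f_1(q)$. By the choice of $p$ and $q$, it follows that $f_1(x)>f_1(p)$ and $f_2(x)>f_2(q)$. By convexity again, $f_1$ exceeds $f_1(x)$ to the right of $x$, and $f_2$ exceeds $f_2(x)$ to its left. So $x$ is Pareto optimal, and we return it.

Otherwise return $p-h$ and $q+h$, truncated to $[0,1]$. Both objectives are nonincreasing to the left of $p-h$ and nondecreasing to the right of $q+h$. The interval between these points has length at most $3h<\delta$, so $L$ contains a point outside it. Since $D$ is monotone by Theorem 1, one of the two returned points lies in $L$. □
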